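# On the Maximal Power of Tests of Fit in Autoregression with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary AR($p$) sequence with unknown parameters is observed with i.i.d. additive outliers of unknown distribution $\Pi$. The hypothesis $G=G_0$ on the innovations is tested against $G=(1-\rho n^{-1/2})G_0+\rho n^{-1/2}H$. We determine how much power can be guaranteed by a test that keeps its asymptotic level uniformly in $\Pi$.

First, let the outlier intensity be at most $\Gamma n^{-1/2}$. Assume that $G_0$ and $H$ have densities and finite variances, and that the density of $G_0$ is positive with finite Fisher information. We find the limiting maximin power over all tests, least favourable outlier distributions, and a test attaining the bound.

Second, for testing normality against $H$ with a square-integrable likelihood ratio, we solve the problem in closed form. If the coefficients are not all zero and the bound on the intensity tends to zero more slowly than $n^{-1/2}$, the attainable power functions are those of an explicit Gaussian sequence model. Outliers multiply the information in each Hermite component of the alternative by a positive rational function of the coefficients. All the remaining information is carried by the characteristic functions of the ordinary and the two-sided residuals.

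## 1. Introduction and statement of the problem

Let $\{v_t\}$ be the stationary solution of
$$v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\sigma\varepsilon_t,\qquad t\in\mathbb Z.\tag{1.1}$$
The innovations $\varepsilon_t$ are i.i.d. with distribution function (d.f.) $G$, zero mean and finite variance. The polynomial $1-\beta_1z-\dots-\beta_pz^p$ has no zeros in $|z|\le1$. The scale $\sigma>0$ is either equal to one or unknown. The vector $\theta$ of unknown parameters, $(\nu,\beta)$ or $(\nu,\beta,\sigma)$, ranges over the corresponding open set $\Theta$. Put $b_0=1$, $b_j=-\beta_j$ for $1\le j\le p$, and $b_j=0$ otherwise.

The data are
$$y_t=v_t+w_t,\qquad w_t=z_t\xi_t,\qquad t=1-p,\dots,n.\tag{1.2}$$
The $z_t$ are i.i.d. Bernoulli variables with unknown success probability $\gamma_n$, the intensity. The outliers $\xi_t$ are i.i.d. with an unknown law $\Pi$. The sequences $\{v_t\}$, $\{z_t\}$, $\{\xi_t\}$ are independent. This is the additive outlier model, see [8], [13]. We test
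$$H_0\colon G=G_0\quad\text{against}\quad H_{1n}(\rho)\colon G=(1-\rho_n)G_0+\rho_nH,\qquad\rho_n=\min(1,\rho n^{-1/2}).$$
When $G_0$ is the standard normal d.f. $\Phi$ and $\sigma$ is unknown, $H_0$ is the normality hypothesis $H_\Phi$.

For $\gamma_n=\gamma n^{-1/2}$, $\sigma=1$ and symmetric $G_0,H$, Boldin [1] found the limiting power of a symmetrized Pearson test. The case $\nu=0$ had been studied in [5], and $H_\Phi$ is treated in [2], [3]. These tests are qualitatively robust: the effect of the outliers vanishes as $\gamma\to0$, uniformly in $\Pi$.

For fixed $\gamma$ the effect can be fatal. The noncentrality parameter in [1] depends on the alternative and the outliers only through the function
$$\rho\,[H(x)-G_0(x)]+\gamma\sum_{j=0}^p[\mathsf EG_0(x-b_j\xi_1)-G_0(x)].\tag{1.3}$$
Take a symmetric two-point law $\Pi$ and put
$$H(x)=\frac1{p+1}\sum_{j=0}^p\mathsf EG_0(x-b_j\xi_1),\qquad\rho=(p+1)\gamma.\tag{1.4}$$
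The statistic then has the same limit law under the contaminated hypothesis as under the clean alternative. No choice of cells or critical value separates the two. We ask how much of this loss is unavoidable.

Fix $0<\alpha<1$ and put $q_\alpha=\Phi^{-1}(1-\alpha)$. Let $\delta_n$ be a bound on the intensity. A sequence of possibly randomized tests $T_n$ is called *$\delta_n$-robust* if, under $H_0$,
$$\limsup_{n\to\infty}\ \sup_{\theta\in K,\ \gamma_n\le\delta_n,\ \Pi}\mathsf ET_n\le\alpha\qquad\text{for every compact }K\subset\Theta.$$
Its *guaranteed power* is $W_n(\theta)=\inf_{\gamma_n\le\delta_n,\,\Pi}\mathsf ET_n$, computed under $H_{1n}(\rho)$.

Theorem 2.1 gives the largest limit of $W_n(\theta)$ for $\delta_n=\Gamma n^{-1/2}$. It requires Conditions (i)–(ii) below and no symmetry.

Theorems 2.2–2.3 concern $H_\Phi$ with $\beta\ne0$. Suppose that $dH/d\Phi$ is square integrable, with Hermite coefficients $h_k$, and that $\delta_n\to0$, $n^{1/2}\delta_n\to\infty$. Then the largest limit is
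$$\Phi\Big(\rho\Big[\sum_{k\ge3}\omega_kh_k^2\Big]^{1/2}-q_\alpha\Big),\qquad\omega_k=1-\frac{\big(\sum_jb_j^k\big)^2}{\sum_l\big(\sum_jb_jb_{j+l}\big)^k}.\tag{1.5}$$
Without outliers the same formula holds with $\omega_k=1$. We also describe the power functions that one test can guarantee against all these alternatives simultaneously.

For independent data and gross-error neighbourhoods, maximin tests are given by the theory of Huber and Strassen [10] and its local version [14]. The idea of treating a neighbourhood as a nuisance parameter is discussed in [15]. For autoregression, optimal robust estimators and maximin GM-tests were constructed in [12] and [4]. Those results concern the parameters of the model and prescribed classes of procedures. I know of no earlier sharp bound over all tests of fit in the scheme (1.2).

Several ingredients are borrowed. The functional $\Delta$ below is a form of the Martin–Yohai influence functional [13]. The two-sided residual is the classical statistic for locating an additive outlier [8]. Cancelling independent noise in a ratio of characteristic functions is a standard identification device, see [11], [9]. We use Le Cam's theory as presented in [16].

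The results are stated in Section 2 and proved in Section 3.

## 2. Main results

### 2.1. Maximin power for $H_0$

**Condition (i).** $G_0$ and $H$ have densities, zero means and finite variances.

**Condition (ii).** The density $g$ of $G_0$ is positive and absolutely continuous, and $\int(1+x^2)(g')^2/g\,dx<\infty$.

These conditions are assumed throughout.

Let $\mathcal C$ be the linear space of bounded $C^1$ functions $\psi(v_1,\dots,v_m)$ with bounded gradient, where $m$ is arbitrary. Write $\psi_t(y)=\psi(y_{t+1},\dots,y_{t+m})$. Let $\mathsf E_\theta$ refer to (1.1) with $G=G_0$, and put
$$\tau^2(\psi)=\sum_{t\in\mathbb Z}\operatorname{Cov}_\theta(\psi_0(v),\psi_t(v)),\qquad\nabla(\psi)=\frac{\partial}{\partial\theta}\mathsf E_\theta\psi,$$
$$\Lambda(\psi)=\sum_{t\in\mathbb Z}\int\mathsf E_\theta[\psi\mid\varepsilon_t=x]\,d(H-G_0)(x),$$
$$\Delta(\psi,\xi)=\sum_{j=1}^m\big[\mathsf E_\theta\psi(v_1,\dots,v_j+\xi,\dots,v_m)-\mathsf E_\theta\psi\big].$$
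All four quantities depend on $\theta$. The last two extend the two terms of (1.3) to functions of several consecutive observations.

**Lemma 2.1.** *Let $H_{1n}(\rho)$ hold with $\rho\ge0$ and parameter $\theta_n\to\theta$. Let $\gamma_n=O(n^{-1/2})$ and let $\Pi=\Pi_n$ be arbitrary. Then, for $\psi\in\mathcal C$,*
$$n^{-1/2}\sum_{t=0}^{n-m}[\psi_t(v)-\mathsf E_{\theta_n}\psi]\Rightarrow N(\rho\Lambda(\psi),\tau^2(\psi)),\tag{2.1}$$
$$n^{-1/2}\sum_{t=0}^{n-m}[\psi_t(y)-\psi_t(v)]=n^{1/2}\gamma_n\int\Delta(\psi,\xi)\,\Pi_n(d\xi)+o_P(1).\tag{2.2}$$

Write $\operatorname{osc}=\sup-\inf$, and define
$$d_\Gamma(\theta)=\sup\big\{\rho\Lambda(\psi)-\Gamma\operatorname{osc}_\xi\Delta(\psi,\xi):\ \psi\in\mathcal C,\ \tau(\psi)\le1,\ \nabla(\psi)=0\big\}\in[0,\infty].\tag{2.3}$$

**Theorem 2.1.** *Fix $\rho$, $H$ and $0<\Gamma<\infty$, and let $\delta_n=\Gamma n^{-1/2}$.*

*(a) Every $\delta_n$-robust sequence of tests satisfies*
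$$\limsup_{n\to\infty}W_n(\theta)\le\Phi(d_\Gamma(\theta)-q_\alpha),\qquad\theta\in\Theta.$$
*If $d_\Gamma(\theta)<\infty$, there are laws $\Pi_0,\Pi_1$ and a vector $a$ for which this power bound already holds in a test of asymptotic level $\alpha$ between two simple hypotheses. They are $H_0$ with parameter $\theta+an^{-1/2}$ and outlier law $\Pi_0$, and $H_{1n}(\rho)$ with parameter $\theta$ and outlier law $\Pi_1$, both with intensity $\delta_n$.*

*(b) There is a $\delta_n$-robust sequence of tests, not depending on $\theta$, such that $W_n(\theta)\to\Phi(d_\Gamma(\theta)-q_\alpha)$ for every $\theta\in\Theta$.*

Since $\Pi$ is arbitrary, the contaminated laws need not be contiguous to the clean one. We therefore compare the two least favourable laws directly with each other.

### 2.2. A stochastic expansion and a chi-square type test for $H_\Phi$

In the rest of Section 2, $G_0=\Phi$, the scale is unknown, and $\Theta$ is restricted to $\beta\ne0$. Put
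$$c_l=\sum_jb_jb_{j+l},\qquad B_k=\sum_{j=0}^pb_j^k,\qquad C_k=\sum_{l=-p}^pc_l^k,\qquad\omega_k=1-\frac{B_k^2}{C_k}.$$
We shall see that
$$0<\omega_k\le1\quad(k\ge2),\qquad\omega_k\to1\quad(k\to\infty).\tag{2.4}$$

Let $\hat\theta$ be an estimator based on $\{y_t,\ t\le\sqrt n\}$ that is consistent whenever $\theta_n\to\theta$ and $\gamma_n,\rho_n\to0$. No rate is required. For example, estimate the mean by the median. Estimate the variances of $v_t$ and $v_t-v_{t-j}$ through the Gaussian identity $\operatorname{Var}U=-2\log|\mathsf Ee^{iU}|$, and solve the Yule–Walker equations.

Define the ordinary and two-sided residuals
$$\hat e_t=\hat\sigma^{-1}\Big(\sum_{j=0}^p\hat b_jy_{t-j}-\hat\nu\Big),\qquad\hat e_t^*=\sum_{j=0}^p\hat b_j\hat e_{t+j}.$$
Let $\hat\varphi$ and $\hat\varphi^*$ be their empirical characteristic functions over $2\sqrt n<t\le n-p$. With principal logarithms, put
$$\hat D_n(s)=\sum_{l=-p}^p\log\hat\varphi(\hat c_ls)-\sum_{j=0}^p\log\hat\varphi^*(\hat b_js).\tag{2.5}$$
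Statistics may be given any value on events of vanishing probability where they are undefined.

An outlier enters $\hat e$ with weights proportional to $\hat b_j$, and $\hat e^*$ with weights proportional to $\hat c_l$. It thus enters both sums in (2.5) through the same products $\hat b_j\hat c_l$, and its systematic effect cancels exactly.

Let $N_2,N_3,\dots$ be independent standard normal variables. Put $\kappa(s)=e^{s^2/2}\int e^{isx}dH(x)-1$ and
$$R(s)=\sum_l\kappa(c_ls)-\sum_{j,j'}\kappa(b_jb_{j'}s),\qquad Z(s)=\sum_{k\ge2}\frac{(is)^k}{\sqrt{k!}}\,C_k\sqrt{\omega_k}\,N_k.$$

**Theorem 2.2.** *Let $H_{1n}(\rho)$ hold with parameter $\theta_n\to\theta$, and let $\gamma_n\to0$ at any rate. The law $\Pi$ may depend on $n$ arbitrarily. So may $\rho\ge0$ and $H$, provided $\rho$ and the variance of $H$ stay bounded. Then there are real random variables $a_{1n},a_{2n}$ such that the finite-dimensional distributions of*
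$$n^{1/2}\big[\hat D_n(s)-ia_{1n}s-a_{2n}s^2\big]-\rho R(s)$$
*converge to those of $Z(s)$.*

Take a bounded sequence of distinct positive numbers $s_1,s_2,\dots$ and an integer $m\ge2$. To a complex function assign the vector in $\mathbb R^{2m}$ of its real and imaginary parts at $s_1,\dots,s_m$. Let $\mathbf Y_n$, $\mathbf R$, $\mathbf s_k$ be the vectors assigned to $n^{1/2}\hat D_n(s)$, $R(s)$, $(is)^k$. The matrix
$$\Sigma(\beta)=\sum_{k\ge3}\frac{C_k^2\omega_k}{k!}\,\mathbf s_k\mathbf s_k^T$$
is continuous in $\beta$. It is positive definite by (2.4) and the Vandermonde formula. Define
$$Q_\beta(\mathbf x)=\min_{a_1,a_2}\big|\Sigma(\beta)^{-1/2}(\mathbf x-a_1\mathbf s_1-a_2\mathbf s_2)\big|^2,\qquad\hat\chi_n^2=Q_{\hat\beta}(\mathbf Y_n),\qquad I_m(H)=Q_\beta(\mathbf R).$$

**Condition (iii).** The function $h=dH/d\Phi-1$ belongs to $L^2(\Phi)$.

Under this condition put
$$h_k=\frac1{\sqrt{k!}}\int\mathrm{He}_k\,dH,\qquad I(H)=\sum_{k\ge3}\omega_kh_k^2,$$
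where $\mathrm{He}_k$ are the monic Hermite polynomials for $\Phi$. Let $F_k(x,\lambda^2)$ denote the noncentral chi-square d.f.

**Corollary 2.1.** *For any $\delta_n\to0$, compact $K\subset\Theta$ and finite $\rho^*$, under $H_{1n}(\rho)$,*
$$\sup\big|\mathsf P(\hat\chi_n^2\le x)-F_{2m-2}(x,\rho^2I_m(H))\big|\to0,$$
*where the supremum is over $x$, $\theta\in K$, $0\le\rho\le\rho^*$, $\gamma_n\le\delta_n$ and all $\Pi$. Under Condition (iii), $I_m(H)\uparrow I(H)$ as $m\to\infty$.*

Thus neither the limiting level nor the limiting power of this test depends on the outliers. We show next that $I(H)$ cannot be improved.

### 2.3. The attainable power functions for $H_\Phi$

Consider testing $\rho=0$ from the observations
$$X_k=\rho\sqrt{\omega_k}\,h_k+N_k,\qquad k=3,4,\dots\tag{2.6}$$
Write $X=(X_k)_{k\ge3}$ and $N=(N_k)_{k\ge3}$. In the next theorem $H$ ranges over all d.f.'s satisfying Conditions (i) and (iii).

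**Theorem 2.3.** *(a) Fix $\theta\in\Theta$. Suppose that $\limsup\mathsf ET_n\le\alpha$ under $H_\Phi$ at $\theta$, for $\gamma_n=\gamma n^{-1/2}$ and each fixed $\gamma,\Pi$. Put*
$$W(\rho,H)=\inf_{a,\gamma,\Pi}\ \liminf_{n\to\infty}\mathsf ET_n,$$
*where the expectation is under $H_{1n}(\rho)$ with parameter $\theta+an^{-1/2}$. Then there is one test $T$ of level $\alpha$ in (2.6) such that*
$$W(\rho,H)\le\mathsf ET(X)\qquad\text{for all }\rho,H.$$

*(b) Conversely, let $\delta_n\to0$, however slowly. Let $T(\beta,\cdot)$ be tests of level $\alpha$ in (2.6) such that $\beta\mapsto T(\beta,N)$ is continuous in $L^1$. Then there is a $\delta_n$-robust sequence $T_n$ such that, for all $\rho\ge0$, all $H$ and every compact $K\subset\Theta$,*
$$\sup_{\theta\in K,\ \gamma_n\le\delta_n,\ \Pi}|\mathsf ET_n-\mathsf ET(\beta,X)|\to0\qquad\text{under }H_{1n}(\rho).$$

**Corollary 2.2.** *Under Condition (iii), $d_\Gamma(\theta)\downarrow\rho\sqrt{I(H)}$ as $\Gamma\to\infty$. If $\delta_n\to0$ and $n^{1/2}\delta_n\to\infty$, then for every $\delta_n$-robust sequence $\limsup W_n(\theta)$ is at most (1.5). For given $H$, one such sequence attains (1.5) for all $\theta\in\Theta$ and all $\rho$.*

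So the whole price of robustness is already paid at intensities of order $n^{-1/2}$. Larger vanishing intensities cost nothing more. By (2.4), at least the fraction $\min_{k\ge3}\omega_k>0$ of the information survives, whatever the alternative. In example (1.4) with $G_0=\Phi$ we have $h_4>0$, so the best guaranteed power tends to one as $\gamma\to\infty$.

For $p=1$,
$$\omega_k=\frac{(1+\beta^2)^k-1-\beta^{2k}}{(1+\beta^2)^k+2(-\beta)^k}.$$
The efficiencies $(\omega_3,\omega_4)$ for skewness and kurtosis are about $(0.55,0.56)$ at $\beta=0.5$ and $(0.93,0.75)$ at $\beta=0.8$.

The restriction $\beta\neq0$ is necessary. At $\beta=0$ all $\omega_k$ vanish, and the proof of the upper bound in Corollary 2.2 still applies. No power above $\alpha$ can then be guaranteed.

## 3. Proofs

### 3.1. Proof of Lemma 2.1

The variable $v_t$ is a moving average of the $\varepsilon_{t-j}$, $j\ge0$. Its coefficients and their $\theta$-derivatives are $O(\lambda^j)$ for some $\lambda<1$, locally uniformly in $\theta$. Changing $\varepsilon_{t-j}$ by $x$ therefore changes $\psi_t(v)$ by at most $C\lambda^j|x|$. Hence
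$$|\operatorname{Cov}(\psi_0(v),\psi_t(v))|\le C\lambda^{|t|},\tag{3.1}$$
uniformly over bounded Lipschitz constants and bounded innovation variances. The terms of $\Lambda(\psi)$ obey the same bound, and $\mathsf E_\theta\psi$ may be differentiated under the expectation sign.

Dominated convergence gives two facts for later use.

* The quantities $\tau,\Lambda,\nabla$ are continuous in $\theta$. So is $\Delta(\psi,\xi)$, uniformly in $\xi$, because $\psi$ is Lipschitz.
* Let $\vartheta\in C_c^\infty(\mathbb R^m)$ equal one near the origin, and put $\psi^A(v)=\psi(v)\vartheta(v/A)$. Then the values of $\tau,\Lambda,\nabla$ at $\psi^A-\psi$ tend to zero as $A\to\infty$.

Replace the law $G_0$ of the innovations by the mixture, one index at a time. The resulting telescoping series gives $n^{1/2}(\mathsf E\psi-\mathsf E_{\theta_n}\psi)\to\rho\Lambda(\psi)$.

Next truncate the moving average at lag $J$. The error in $\psi_t$ satisfies (3.1) and tends to zero in $L^2$ as $J\to\infty$, uniformly in $n$. The same is therefore true of its centred normalized sum. The central limit theorem for finitely dependent arrays now gives (2.1).

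Given $v$, the differences $\psi_t(y)-\psi_t(v)$ are $m$-dependent with second moments $O(\gamma_n)$. Their sum differs from its conditional mean by $o_P(n^{1/2})$. The conditional mean of one difference is $\gamma_n\chi_t(v)+O(\gamma_n^2)$, where
$$\chi(v)=\sum_{j=1}^m\int[\psi(v_1,\dots,v_j+\xi,\dots,v_m)-\psi(v)]\,\Pi_n(d\xi).$$
This function is bounded and Lipschitz uniformly in $n$. By (3.1), $n^{-1}\sum_t\chi_t(v)=\mathsf E_\theta\chi+o_P(1)$. This proves (2.2). ∎

### 3.2. Likelihood ratios of contaminated samples

Fix $\theta$ and put $S_n(\psi)=n^{-1/2}\sum_t[\psi_t(y)-\mathsf E_\theta\psi]$. For a finite measure $M=\gamma\Pi$, let $\mu=\mu(a,\rho,M)$ be the sequence of laws of the data under $H_{1n}(\rho)$ with parameter $\theta+an^{-1/2}$, intensity $\gamma n^{-1/2}$ and outlier law $\Pi$. These laws have positive densities for large $n$. By Lemma 2.1,
$$S_n(\psi)\Rightarrow N(\Lambda_\mu(\psi),\tau^2(\psi)),\qquad\Lambda_\mu(\psi)=a^T\nabla(\psi)+\rho\Lambda(\psi)+\int\Delta(\psi,\xi)\,M(d\xi).$$
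The proof of that lemma also gives $\mathsf ES_n(\psi)\to\Lambda_\mu(\psi)$.

Under each such sequence, the law of $(v_{1-p},\dots,v_0)$ converges in total variation to its law $P^0$ under $(\theta,G_0)$. Indeed, this vector is an invertible linear image of $(\varepsilon_{1-p},\dots,\varepsilon_0)$, whose density converges in $L^1$, plus an independent weakly convergent vector.

Write $\mu\sim\mu'$ if for every $\eta>0$ there are $\psi\in\mathcal C$ and $c\in\mathbb R$ such that
$$\limsup_n\mu_n\big(|\log(d\mu_n'/d\mu_n)-S_n(\psi)-c|>\eta\big)<\eta,\tag{3.2}$$
and the same holds with $\mu,\mu'$ interchanged. The log-likelihood ratio is then tight under both sequences, so they are mutually contiguous. Contiguity transfers approximations of the form (3.2) from one sequence to the other. Hence the relation is transitive.

Let $\mathcal H$ be the Hilbert space obtained by completing $\mathcal C$ in the seminorm $\tau$. Let $\mathbb G(u)$, $u\in\mathcal H$, be the centred Gaussian process with covariance $\langle u,u'\rangle$.

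**Lemma 3.1.** *If $\mu\sim\mu'$, then $\Lambda_{\mu'}-\Lambda_\mu=\langle u,\cdot\rangle$ for some $u\in\mathcal H$, and under $\mu$*
$$\log(d\mu_n'/d\mu_n)\Rightarrow\mathbb G(u)-\|u\|^2/2.$$
*The convergence is joint for finitely many such $\mu'$.*

*Proof.* Choose $\psi^i,c^i$ in (3.2) for $\eta=1/i$. The variable $S_n(\psi^i-\psi^j)+c^i-c^j$ is asymptotically normal, and it is small in probability for large $i,j$. Hence $\psi^i$ converges in $\mathcal H$ to some $u$, and $c^i+\Lambda_\mu(\psi^i)$ converges to some $c$.

The log-likelihood ratio therefore converges to $\mathbb G(u)+c$, jointly with other such ratios and with any $S_n(\psi)$. Contiguity forces $c=-\|u\|^2/2$. Le Cam's third lemma identifies $\Lambda_{\mu'}-\Lambda_\mu$. ∎

**Lemma 3.2.** *For every $M$ we have $\mu(a,\rho,M)\sim\mu(0,0,M)$ in each of the following cases:*

1. *$\rho=0$;*
2. *$dH/dG_0\in L^2(G_0)$ and $a$ changes only the scale.*

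*Proof.* Let $L_n$ be the likelihood ratio of the clean samples. In case 1 we use the local asymptotic normality of autoregression under Conditions (i)–(ii), see [6]:
$$\log L_n=n^{-1/2}\sum_{t=1}^n\ell(v_{t-p},\dots,v_t)-\tfrac12\mathsf E_\theta\ell^2+o_P(1).$$
Here $\ell$, the derivative of the log transition density in the direction $a$, is a square-integrable martingale difference.

In case 2 the variables $\sigma^{-1}(\sum_jb_jv_{t-j}-\nu)$ are i.i.d. Their law is differentiable in quadratic mean. For the mixture this follows by dominated convergence. For the added scale change it follows from Condition (ii) and the strong continuity of dilations in $L^2$. So an expansion of the same form holds.

Approximate $\ell$ in $L^2$ by a function in $C_c^1(\mathbb R^{p+1})$, and subtract from that function its conditional expectation given the first $p$ arguments. The result $\psi$ lies in $\mathcal C$ and is a martingale difference. Thus the normalized sums of $\ell$ and $\psi$ are close in $L^2$. By (2.2), $\log L_n$ is approximated in probability, to any accuracy, by statistics $S_n(\psi)+c$ of the *contaminated* data.

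Since $L_n$ is uniformly integrable, it follows that $\mathsf E|L_n-\mathsf E(L_n\mid y)|\to0$. Now $\mathsf E(L_n\mid y)$ is the likelihood ratio of the contaminated samples, and $\log L_n$ is tight. This gives (3.2). The reverse statement follows by mutual contiguity. ∎

The next lemma is the main step. It assumes nothing about either sequence separately.

**Lemma 3.3.** *Let $\mu^0=\mu(0,0,M_0)$ and $\mu^1=\mu(0,\rho,M_1)$. If $|\Lambda_{\mu^1}-\Lambda_{\mu^0}|\le C\tau$ on $\mathcal C$, then $\mu^0\sim\mu^1$.*

*Proof. Step 1: residuals.* The data are equivalent to $(y_{1-p},\dots,y_0)$ together with
$$e_t=\sigma^{-1}\Big(\sum_jb_jy_{t-j}-\nu\Big)=\varepsilon_t+\sigma^{-1}\sum_jb_jw_{t-j},\qquad1\le t\le n.$$
The sequence $e_t$ is stationary and $p$-dependent. With probability tending to one, $w_{1-p}=\dots=w_0=0$. Hence $\mu^i_n$ is within $o(1)$ in total variation of the product of $P^0$ and the law of $(e_1,\dots,e_n)$.

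*Step 2: a Markov approximation.* Put $L=4p+5$ and $\mathbf w_s=(w_{s-p},\dots,w_s)$. The $e_s$ form a hidden Markov model with hidden chain $\mathbf w_s$.

Fix $t>L$. Consider two conditional laws of $(\mathbf w_s)_{t-L\le s<t}$: given $e_1,\dots,e_{t-1}$, and given $e_{t-L},\dots,e_{t-1}$. Both are Markov. They have the same transition kernels, because the kernel at time $s$ depends only on $e_{s+1},\dots,e_{t-1}$.

Given the residuals, draw one path from each law, independently. Unconditionally, each path has the law of the hidden chain. The states at the five times $t-1-j(p+1)$, $0\le j\le4$, involve disjoint sets of the $w_s$. So each path is nonzero at three or more of these times with probability $O(n^{-3/2})$. Outside these two events, both paths are zero at a common time.

Let the paths coincide after they first meet. This coupling shows that the two conditional laws of $\mathbf w_{t-1}$, and hence those of $e_t$, are at expected total variation distance $O(n^{-3/2})$.

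Let $f_{i,m}$ be the density of $(e_1,\dots,e_m)$ under $\mu_n^i$ with respect to $G_0^{\otimes m}$. Summing the last bound over $t$, we find that $\mu_n^i$ is within $o(1)$ of the law $\tilde\mu_n^i$ with density
$$f_{i,L}(e_1,\dots,e_L)\prod_{t=L+1}^n\frac{f_{i,L+1}(e_{t-L},\dots,e_t)}{f_{i,L}(e_{t-L},\dots,e_{t-1})}\tag{3.3}$$
with respect to $P^0\otimes G_0^{\otimes n}$.

*Step 3: the marginal densities.* Fix $m$ and omit it from the notation. In Steps 3–4, norms and integrals refer to $G_0^{\otimes m}$. Condition on which innovations come from $H$ and which observations contain outliers. This shows that $f_i$ is a polynomial in $n^{-1/2}$ with integrable coefficients. For large $n$,
$$f_i\ge\tfrac12,\qquad|f_i-1-n^{-1/2}k_i|\le r/n,\qquad k_i,r\in L^1.$$

Put $k=k_1-k_0$. For $\chi\in C_c^\infty(\mathbb R^m)$, the function $\psi=\chi(e_1,\dots,e_m)$ of the observations belongs to $\mathcal C$. It satisfies
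$$(\Lambda_{\mu^1}-\Lambda_{\mu^0})(\psi)=\int\chi k,\qquad\tau^2(\psi)\le2m\|\chi\|_2^2.$$
The assumption of the lemma therefore gives $k\in L^2$, although $k_0$ and $k_1$ need not be in $L^2$.

The function $x\mapsto\min(x,\sqrt x)$ is increasing and subadditive. Its value at $|f_1-f_0|$ bounds $|\sqrt{f_1}-\sqrt{f_0}|$. Thus
$$n^{1/2}|\sqrt{f_1}-\sqrt{f_0}|\le D:=|k|+\sqrt{2r}\in L^2.$$
By dominated convergence, $n^{1/2}(\sqrt{f_1}-\sqrt{f_0})\to k/2$ in $L^2$. Also $\sqrt{f_0}\to1$ in $L^2$.

*Step 4: the expansion.* Let $\zeta_t$ be $\sqrt{f_1/f_0}-1$ evaluated at $(e_{t+1},\dots,e_{t+m})$. Under $\mu^0$,
$$n\mathsf E\zeta_t^2\to\tfrac14\|k\|_2^2,\qquad\mathsf E\zeta_t=-\tfrac12\mathsf E\zeta_t^2,\qquad\mathsf E\big[n\zeta_t^2;\ \sqrt n|\zeta_t|>A\big]\le\int_{\{\sqrt2D>A\}}D^2.$$
The $\zeta_t$ are $(m+p)$-dependent. Hence $\max_t|\zeta_t|\to0$ and $\sum_t\zeta_t^2\to\|k\|_2^2/4$ in probability. Taylor's formula gives
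$$\sum_t\log\frac{f_1}{f_0}(e_{t+1},\dots,e_{t+m})=2\sum_t(\zeta_t-\mathsf E\zeta_t)-\tfrac12\|k\|_2^2+o_P(1).$$

For $\chi,\psi$ as in Step 3,
$$\mathsf E\big(2\sqrt n\,\zeta_0-\chi(e_1,\dots,e_m)\big)^2\to\|k-\chi\|_2^2.$$
By finite dependence, the sum of logarithms is therefore approximated to any accuracy by statistics $S_n(\psi)+c$.

By (3.3), $\log(d\tilde\mu_n^1/d\tilde\mu_n^0)$ is the difference of two such sums, with $m=L+1$ and $m=L$. So it has the approximation (3.2) under $\mu^0$. The argument is symmetric in the indices $0,1$. Consequently $\mu^0,\tilde\mu^0,\tilde\mu^1,\mu^1$ are mutually contiguous, and $d\tilde\mu_n^i/d\mu_n^i\to1$ in probability under each of them. The lemma follows. ∎

### 3.3. Proof of Theorem 2.1

**(a)** We may assume $d=d_\Gamma(\theta)<\infty$. Let $\mathcal C_0\subset\mathcal C$ be the linear span of the spaces $C_c^1(\mathbb R^m)$, $m\ge1$. For $\psi\in C_c^1(\mathbb R^m)$ we have $\Delta(\psi,\xi)\to-m\mathsf E_\theta\psi$ as $|\xi|\to\infty$. So for $\psi\in\mathcal C_0$ the function $\Delta(\psi,\cdot)$ is continuous on the compact space $\mathbb R\cup\{\infty\}$. For probability measures $\Pi_0,\Pi_1$ on that space put
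$$F(\Pi_0,\Pi_1;\psi)=\rho\Lambda(\psi)+\Gamma\int\Delta(\psi,\xi)\,(\Pi_1-\Pi_0)(d\xi).$$
Its minimum over $(\Pi_0,\Pi_1)$ is the expression maximized in (2.3).

The minimax theorem [7] states that $\min_x\sup_yF=\sup_y\min_xF$ if $F$ is continuous and convex in $x$ on a compact convex set, and concave in $y$ on a convex set. Apply it with $y=\psi$ ranging over $\{\psi\in\mathcal C_0:\tau(\psi)\le1,\ \nabla(\psi)=0\}$. By homogeneity we obtain a pair $\Pi_0,\Pi_1$ such that $F\le d\tau$ on $\mathcal C_0\cap\ker\nabla$.

By the Hahn–Banach theorem, the restriction of $F$ to this subspace extends to $\mathcal C_0$ with the same bound. The extension differs from $F$ by a functional vanishing on $\ker\nabla$, which has the form $a^T\nabla$. Thus $|F-a^T\nabla|\le d\tau$ on $\mathcal C_0$.

For $\psi\in\mathcal C$, apply this inequality to the cut-off functions $\psi^A$ of Section 3.1 and let $A\to\infty$:
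$$\Big|\rho\Lambda(\psi)-a^T\nabla(\psi)+\Gamma\int_{\mathbb R}\Delta\,d(\Pi_1-\Pi_0)-\Gamma m\,\mathsf E_\theta\psi\cdot(\Pi_1-\Pi_0)\{\infty\}\Big|\le d\tau(\psi).$$
Taking $\psi\equiv1$ shows that $\Pi_0\{\infty\}=\Pi_1\{\infty\}$. Move both of these masses to $0$. This leaves $\Pi_1-\Pi_0$ unchanged and gives laws on $\mathbb R$. For $\mu=\mu(a,0,\Gamma\Pi_0)$ and $\mu'=\mu(0,\rho,\Gamma\Pi_1)$ we have proved
$$|\Lambda_{\mu'}-\Lambda_\mu|\le d\tau\quad\text{on }\mathcal C.\tag{3.4}$$

Lemma 3.2 gives $\mu\sim\mu(0,0,\Gamma\Pi_0)$. In particular $|a^T\nabla|\le C\tau$, by Lemma 3.1. Together with (3.4), this allows us to apply Lemma 3.3, which gives $\mu(0,0,\Gamma\Pi_0)\sim\mu'$. Hence $\mu\sim\mu'$.

By Lemma 3.1 and (3.4), the log-likelihood ratio converges under $\mu$ to $N(-\|u\|^2/2,\|u\|^2)$ with $\|u\|\le d$. The Neyman–Pearson lemma proves (a).

**(b)** Let $K_j$ be increasing compact sets whose interiors cover $\Theta$. Fix $j$.

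*A preliminary estimator.* Put $x^{[A]}=A\arctan(x/A)$. Let $\chi$ be the vector with components $v_1^{[A]}$ and $v_1^{[A]}v_{1+l}^{[A]}$, $0\le l\le p$. As $A\to\infty$, the map $\theta\mapsto\mathsf E_\theta\chi$ converges locally in $C^1$ to the corresponding moment map. That map has a smooth left inverse, by the Yule–Walker equations.

So for a large fixed $A$ the map $\theta\mapsto\mathsf E_\theta\chi$ is bi-Lipschitz on $K_j$ and has a Jacobian of full column rank there. Let $\tilde\theta$ minimize $|n^{-1}\sum_t\chi_t(y)-\mathsf E_\theta\chi|$ over $K_j$. In the setting of Lemma 2.1 with $\theta_n\in K_j$, we get $n^{1/2}(\tilde\theta-\theta_n)=O_P(1)$.

*Choice of $\psi$.* Denote the expression maximized in (2.3) by $J_\theta(\psi)$. Call $\psi$ feasible at $\theta$ if it satisfies the two constraints there. If $r<d_\Gamma(\theta_0)$, there is $\psi$ with $\tau(\psi)<1$, $\nabla(\psi)=0$ and $J_{\theta_0}(\psi)>r$ at $\theta_0$. By the rank condition there is a continuous vector $c(\theta)$, vanishing at $\theta_0$, such that $\psi-c(\theta)^T\chi$ is feasible and has $J_\theta>r$ for $\theta$ near $\theta_0$.

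In particular $d_\Gamma$ is lower semicontinuous. So the continuous functions
$$d^j(\theta)=\inf_{\theta'}\{\min(j,d_\Gamma(\theta'))+j|\theta-\theta'|\}-1/j$$
are smaller than $d_\Gamma$ and converge to it pointwise. The feasible set is convex and $J_\theta$ is concave. A partition of unity on $K_j$ therefore gives a finite sum $\psi^\theta=\sum_ic_i(\theta)\psi^i$, with continuous $c_i$ and $\psi^i\in\mathcal C$, which is feasible at $\theta$ and satisfies $J_\theta(\psi^\theta)\ge d^j(\theta)$.

*The test.* Let $N_0$ be standard normal and independent of the data. Reject when
$$n^{-1/2}\sum_t[\psi_t^\theta(y)-\mathsf E_\theta\psi^\theta]+\sqrt{1-\tau^2(\psi^\theta)}\,N_0-\Gamma\sup_\xi\Delta(\psi^\theta,\xi),$$
evaluated at $\theta=\tilde\theta$, exceeds $q_\alpha$.

Suppose the true parameters $\theta_n\in K_j$ converge to $\theta$. Each sum $n^{-1/2}\sum_t[\psi^i_t(y)-\mathsf E_{\tilde\theta}\psi^i]$ is $O_P(1)$, so $c_i(\tilde\theta)$ may be replaced by $c_i(\theta)$. Since $\nabla(\psi^\theta)=0$, we may then replace $\mathsf E_{\tilde\theta}$ by $\mathsf E_{\theta_n}$. By Lemma 2.1, the statistic is an asymptotically standard normal variable plus
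$$\rho\Lambda(\psi^\theta)+n^{1/2}\gamma_n\int\Delta(\psi^\theta,\xi)\,\Pi_n(d\xi)-\Gamma\sup_\xi\Delta(\psi^\theta,\xi),$$
where the first term is absent under $H_0$.

Since $\Delta(\psi^\theta,0)=0$, the middle term lies between $\Gamma\inf\Delta$ and $\Gamma\sup\Delta$. So the shift is at most $0$ under $H_0$ and at least $d^j(\theta)$ under $H_{1n}(\rho)$.

By compactness, for $n\ge n_j$ this test has size at most $\alpha+1/j$ and guaranteed power at least $\Phi(d^j(\theta)-q_\alpha)-1/j$, uniformly on $K_j$. Take $n_j$ strictly increasing and use the $j$-th test for $n_j\le n<n_{j+1}$. Together with (a), this proves (b). ∎

### 3.4. Proof of Theorem 2.2 and Corollary 2.1

We first check (2.4). Expanding $c_l^k$ gives
$$C_k=\sum_O\Big(\sum_{(j_1,\dots,j_k)\in O}b_{j_1}\cdots b_{j_k}\Big)^2,$$
where $O$ runs over the orbits of $\mathbb Z^k$ under translation by $(1,\dots,1)$. The orbit of the origin contributes $B_k^2$. Let $r\ge1$ be the largest index with $b_r\ne0$. For $k\ge2$, the $k$ permutations of $(r,0,\dots,0)$ lie in different orbits, and each of these orbits contributes $b_r^2$. Hence $C_k\ge B_k^2+kb_r^2$. Moreover, $|c_l|<c_0$ for $l\ne0$, and $b_j^2<c_0$ for all $j$. Thus $B_k^2/C_k\to0$.

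Every square-integrable function of finitely many innovations defines an element of $\mathcal H$, because $\tau$ is bounded by a multiple of the $L^2$ norm on such functions of a fixed length. Put $\varepsilon_t^*=\sum_jb_j\varepsilon_{t+j}$. Let $U_k,V_k\in\mathcal H$ correspond to
$$\mathrm{He}_k(\varepsilon_0)/\sqrt{k!}\qquad\text{and}\qquad c_0^{k/2}\,\mathrm{He}_k(\varepsilon_0^*/\sqrt{c_0})/\sqrt{k!}.$$
By the covariance formula for Hermite polynomials, elements of different degrees are orthogonal, and
$$\|U_k\|^2=1,\qquad\langle U_k,V_k\rangle=B_k,\qquad\|V_k\|^2=C_k,\qquad\|U_k-B_kV_k/C_k\|^2=\omega_k.\tag{3.5}$$

*Reduction to a nonrandom $\hat\theta$.* In the observations entering $\hat\varphi,\hat\varphi^*$, replace the innovations with $t\le\sqrt n$ by independent copies. This changes those observations by $O(\lambda^{\sqrt n})$ in $L^1$, and so changes $\hat\varphi,\hat\varphi^*$ by $o_P(n^{-1/2})$. It also makes those observations independent of $\hat\theta$. We may therefore assume that $\hat\theta$ is a nonrandom sequence converging to $\theta$.

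*The systematic part.* The expectations of $\hat\varphi(s)$ and $\hat\varphi^*(s)$ tend to $e^{-s^2/2}$ and $e^{-c_0s^2/2}$, locally uniformly. Let $D_n(s)$ be (2.5) formed from these expectations. Let $\varphi_w$ be the characteristic function of $w_1/\hat\sigma$, so that $|\varphi_w-1|\le2\gamma_n$.

The outliers multiply the two expectations by $\prod_j\varphi_w(\hat b_js)$ and $\prod_l\varphi_w(\hat c_ls)$. Each sum in $D_n(s)$ thus contains the same term $\sum_{j,l}\log\varphi_w(\hat b_j\hat c_ls)$, and these terms cancel. The arguments of all factors tend to zero, so the logarithms add.

Without outliers, $\hat e_t$ and $\hat e_t^*$ are affine functions of the innovations. Their coefficients converge in $\ell^1$ to those of $\varepsilon_t$ and $\varepsilon_t^*$. One innovation has characteristic function $e^{-s^2/2}(1+\rho_n\kappa(s))$. Here $\kappa(0)=0$, and $\kappa$ is Lipschitz on bounded sets uniformly in $n$. The additive constants and Gaussian factors contribute exactly a linear and a quadratic term in $s$. Therefore
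$$D_n(s)=ia_{1n}s+a_{2n}s^2+\rho_nR(s)+o(n^{-1/2}).$$

*The fluctuations.* Let $x\cdot y_t$ denote a linear form in a fixed number of consecutive observations, with bounded coefficients. Then
$$e^{ix\cdot y_t}-e^{ix\cdot v_t}=e^{ix\cdot v_t}(e^{ix\cdot w_t}-1).$$
Given $v$, the sum of these terms has variance $O(n\gamma_n)$. Its conditional mean has variance $O(n\gamma_n^2)$, by (3.1). So removing the outliers changes the centred normalized sums by $o_P(1)$. By (3.1) again, so does replacing the estimated coefficients by the true ones.

Linearizing the logarithms, we find that $n^{1/2}(\hat D_n(s)-D_n(s))$ is, up to $o_P(1)$, the centred normalized sum of
$$\sum_le^{ic_ls\varepsilon_t+c_l^2s^2/2}-\sum_je^{ib_js\varepsilon_t^*+c_0b_j^2s^2/2}.$$
These variables are bounded and $p$-dependent. The limit is thus Gaussian, with the covariance computed at $G=\Phi$. By the generating function of the Hermite polynomials, the corresponding element of the complexification of $\mathcal H$ is
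$$\sum_{k\ge1}\frac{(is)^k}{\sqrt{k!}}(C_kU_k-B_kV_k).$$
Since $C_1=B_1^2$, the first term vanishes. Now (3.5) identifies the limit as $Z(s)$. Theorem 2.2 is proved. ∎

The form $Q_\beta$ is unchanged by adding multiples of $\mathbf s_1,\mathbf s_2$. Modulo these vectors, $\mathbf Y_n$ is asymptotically $N(\rho\mathbf R,\Sigma(\beta))$. This gives the chi-square limit in Corollary 2.1. Uniformity follows by passing to convergent subsequences of the parameters.

Under Condition (iii), $\kappa(s)=\sum_{k\ge1}h_k(is)^k/\sqrt{k!}$. Hence $R(s)=\sum_{k\ge1}C_k\omega_kh_k(is)^k/\sqrt{k!}$. For $\mathbf x\perp\mathbf s_1,\mathbf s_2$ put
$$\mathcal A_\beta\mathbf x=\big(C_k\sqrt{\omega_k/k!}\ \mathbf x^T\mathbf s_k\big)_{k\ge3}\in\ell^2.$$
Theorem 2.2 then gives, jointly in such $\mathbf x$,
$$\mathbf x^T\mathbf Y_n\Rightarrow\sum_{k\ge3}(\mathcal A_\beta\mathbf x)_kX_k.\tag{3.6}$$

Let $E_m(\beta)$ be the range of $\mathcal A_\beta$. We have
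$$I_m(H)=\sup_{\mathbf x\perp\mathbf s_1,\mathbf s_2}\frac{(\mathbf x^T\mathbf R)^2}{\mathbf x^T\Sigma\mathbf x}.$$
This is the squared norm of the projection of $(\sqrt{\omega_k}h_k)_{k\ge3}$ onto $E_m(\beta)$. These spaces increase with $m$, so it remains to show that their union is dense.

Suppose $(x_k)\in\ell^2$ is orthogonal to all of them. Then the entire function
$$\sum_{k\ge3}x_kC_k\sqrt{\omega_k/k!}\,(is)^k$$
agrees at $s_1,\dots,s_m$ with a polynomial $ia_1s+a_2s^2$, for every $m$. The real coefficients $a_1,a_2$ are determined by the value at $s_1$. The points $s_j$ have an accumulation point, so the two functions coincide. By (2.4), all $x_k$ vanish. ∎

### 3.5. Proof of Theorem 2.3 and Corollary 2.2

**(a)** We first represent the three kinds of shift in $\mathcal H$.

* The functional $\Lambda$ is represented by $\sum_{k\ge2}h_kU_k$.
* The scale component of $\nabla$ is represented by $\sqrt2\,U_2/\sigma$, the scale score.
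* Adding $\sigma\xi$ to $v_t$ shifts $\varepsilon_{t+j}$ by $b_j\xi$. The likelihood ratio of this shift is $\exp(\xi\varepsilon_t^*-c_0\xi^2/2)$. So $\Delta(\cdot,\sigma\xi)$ is represented by $\sum_{k\ge1}\xi^kV_k/\sqrt{k!}$.

Differentiating the last series at $\xi=0$ shows that every $V_k$ lies in the closed linear span of these outlier elements. Put
$$\tilde h=\sum_{k\ge3}h_k(U_k-B_kV_k/C_k).$$
For any $\eta>0$ there are therefore a scale change $a$ and a finitely supported signed measure $\pi$ such that
$$\rho\Lambda+a^T\nabla+\int\Delta(\cdot,\xi)\,\pi(d\xi)=\langle u,\cdot\rangle,\qquad\|u-\rho\tilde h\|<\eta.\tag{3.7}$$
By (3.5), $\tilde h=\sum_{k\ge3}\sqrt{\omega_k}\,h_kO_k$, where the $O_k$ are orthonormal and do not depend on $H$.

Take finitely many alternatives $(\rho_j,H_j)$, with corresponding $\tilde h^j$, and choose $a_j,\pi_j,u_j$ as in (3.7). Put $M=\sum_j|\pi_j|$, so that each $M+\pi_j$ is nonnegative. Lemmas 3.2 and 3.3 give
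$$\mu(a_j,\rho_j,M+\pi_j)\sim\mu(0,0,M+\pi_j)\sim\mu(0,0,M).$$
By Lemma 3.1, under $\mu(0,0,M)$ the likelihood ratios of the sequences on the left converge jointly to $\exp(\mathbb G(u_j)-\|u_j\|^2/2)$.

Pass to a subsequence along which $T_n$ converges in law jointly with these ratios. Let $T'$ be the conditional expectation of its limit given the $\mathbb G(u_j)$. By uniform integrability,
$$\mathsf ET'\le\alpha,\qquad\mathsf E\big[T'e^{\mathbb G(u_j)-\|u_j\|^2/2}\big]\ge W(\rho_j,H_j).$$

Replacing $u_j$ by $\rho_j\tilde h^j$ changes the last expectation by at most $\eta$. The new likelihood ratios depend only on the variables $N_k=\mathbb G(O_k)$, and they are those of the model (2.6). Conditioning $T'$ on these variables gives a test of level $\alpha$ in (2.6). Its power at the $j$-th alternative is at least $W(\rho_j,H_j)-\eta$.

The tests of level $\alpha$ in (2.6) form a weak-* compact set. Each requirement that the power at $(\rho,H)$ be at least $W(\rho,H)-\eta$ defines a closed subset. We have shown that these subsets have the finite intersection property. Any test in their intersection proves (a).

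**(b)** Let $K_j$ be increasing compact sets whose interiors cover $\Theta$. Fix $j$, and restrict attention to $\theta\in K_j$, $\rho\le j$ and $\|h\|_2\le j$. The mean of $X$ then has norm at most $j^2$. So the likelihood ratio of $X$ with respect to $N$ is bounded in $L^2$.

Lipschitz functions of finitely many coordinates are dense in $L^1$. By a partition of unity in $\beta$ and the Cauchy–Schwarz inequality, there is a continuous $[0,1]$-valued function $T^j(\beta,x_3,\dots,x_{k_j})$, uniformly Lipschitz in $x$, such that
$$|\mathsf ET^j(\beta,X)-\mathsf ET(\beta,X)|\le1/j.$$

For $3\le k\le k_j$, let $\mathcal A_\beta\mathbf x_k(\beta)$ be the projection onto $E_m(\beta)$ of the coordinate vector of $\ell^2$ with index $k$. The vectors $\mathbf x_k(\beta)$ are continuous in $\beta$. The projection errors decrease to zero as $m\to\infty$. By Dini's theorem they do so uniformly on a compact neighbourhood of $K_j$.

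Fix $m$ large, and use the test
$$T^j\big(\hat\beta,\ \mathbf x_3(\hat\beta)^T\mathbf Y_n,\dots,\mathbf x_{k_j}(\hat\beta)^T\mathbf Y_n\big).$$
The terms of $\mathbf Y_n$ along $\mathbf s_1,\mathbf s_2$ are annihilated exactly. Apply Theorem 2.2 and (3.6) along arbitrary sequences of parameters. It follows that for $n\ge n_j$ the power of this test is within $3/j$ of $\mathsf ET(\beta,X)$. This holds uniformly over the restricted parameters, $\gamma_n\le\delta_n$ and $\Pi$.

Take $n_j$ strictly increasing and use the $j$-th test for $n_j\le n<n_{j+1}$. This gives the stated convergence, and the case $\rho=0$ gives robustness. ∎

**Proof of Corollary 2.2.** Take $\pi$ from (3.7), and let $\Gamma\ge|\pi|(\mathbb R)$. Since $\Delta(\psi,0)=0$, we have $|\int\Delta\,d\pi|\le\Gamma\operatorname{osc}\Delta$. By (2.3),
$$d_\Gamma(\theta)\le\|u\|\le\rho\sqrt{I(H)}+\eta.$$
This step does not use $\beta\neq0$. If $n^{1/2}\delta_n\to\infty$, a $\delta_n$-robust sequence is $\Gamma n^{-1/2}$-robust for every $\Gamma$, and its guaranteed power is no larger than for the bound $\Gamma n^{-1/2}$. Theorem 2.1(a), which uses the level only near $\theta$, gives the upper bound (1.5).

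For attainment, apply Theorem 2.3(b) to the test that rejects when
$$\sum_{k\ge3}\sqrt{\omega_k}\,h_kX_k>q_\alpha\sqrt{I(H)},$$
or to $T\equiv\alpha$ if $I(H)=0$. Its power is (1.5). Applying Theorem 2.1(a) to the resulting sequence shows that $d_\Gamma(\theta)\ge\rho\sqrt{I(H)}$ for every $\Gamma$. Since $d_\Gamma$ is nonincreasing in $\Gamma$, the proof is complete. ∎
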